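# Safety and progress of reactive driving on every track wider than the turning circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how wide a race track must be for a car to lap it without a map. The car moves forward with minimum turning radius $\rho$ and has a disc-shaped body of radius $b$. It carries an exact 360° lidar whose range exceeds the largest width of the track.

For every $w>2(\rho+b)$ we construct a single reactive controller that is safe and completes laps forever on all tracks of width at least $w$, whatever their corners and dead ends. It uses no memory, no localization and no labels on the walls. It works from every start at which the slightly enlarged left turning disc can be slid around the track. It also tolerates sampling and small actuation errors, with bounds that do not depend on the track.

The threshold is exact. At width $2(\rho+b)$, even a controller with unlimited memory and perfect localization needs prior information proportional to the length of the track.

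The controller that attains the threshold advances by circling, and its guaranteed speed is low. On tracks wider than $\max\{4.37\rho,4b\}$, we prove that the same planner also works with ordinary pure pursuit, for a short lookahead and a start close to the plan.

## I. Introduction

Most autonomous vehicles locate themselves on a map, plan a path on that map, and then track the path. A *reactive* vehicle computes its steering command from the current sensor reading alone. Its appeal is that it can be placed on a track that nobody has surveyed.

Karimi, Goyal and Duggirala [1] gave safety and progress proofs for such a vehicle. Their planner picks a waypoint on the Voronoi diagram of the visible walls, and pure pursuit steers toward it. They give conditions under which the local diagram agrees with the global one, and then compute reachable sets on five circuits. That computation needs the map of each circuit, and they report that it fails at turns of more than 90 degrees. So the vehicle needs no map, but its guarantee does.

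In this paper we ask when a single reactive controller can be guaranteed on *all* tracks, and how much more a vehicle with memory and localization could do. Measured by track width, the answer is exact for the model of Section III.

1. **Above the turning diameter $2(\rho+b)$, reactive control suffices** (Theorem 5). No assumption is made on corner angles, wall curvature, side openings or track length.
2. **At or below it, no map-free controller suffices** (Theorem 7). The prior information that is needed jumps from none to an amount at least linear in the length of the track.
3. **Above $\max\{4\coth(\pi/2)\rho,\,4b\}$, pure pursuit suffices** (Theorem 6), given a short lookahead, fast sampling and a start near the plan. Hairpins and dead ends are included.

The main difficulty is that a lidar does not say which wall is which. The car must enter dead ends that look like the track, and it must leave them without remembering that it entered. A natural plan is to roll a disc along one wall. However, an opening can be arbitrarily close in width to the disc. The plan then passes arbitrarily close to another piece of plan, which may run the opposite way or be sealed inside a pocket. Any disturbance can move a memoryless car from one piece to the other.

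Our planner fences off the narrow bottlenecks of the Voronoi diagram. The central geometric result (Theorem 3) is that the resulting plan has a tubular neighborhood of the same size on every track. The plan is also computed exactly from each scan, despite occlusion (Theorem 1).

## II. Related work

The closest work is [1], and we keep its division of the analysis into consistency of the plan and behavior of the closed loop. Ivanov et al. [2] verify a lidar-driven car compositionally, which covers tracks assembled from a fixed library of segments. Map-free driving methods include gap following [3], local maps [4], Delaunay centerlines designed to avoid dead ends [5], and safety-oriented local controllers [6], [7]. We know of no result in this literature that guarantees laps on every track above a given width.

Bug algorithms [8], [9] are complete in unknown planar scenes, but they assume a robot that can turn on the spot, and most use memory and localization. Matveev, Teimoori and Savkin [10] prove boundary following for a bounded-curvature vehicle under regularity and curvature conditions on the boundary. Bereg and Kirkpatrick [11] find the width at which every constant-width corridor contains a unit-curvature path. Their threshold concerns the existence of a path, while ours concerns driving without knowing which branch leads on.

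Several ingredients are borrowed.

- Rolling a disc along a set gives the $\alpha$-hull [12], and our fences are Gabriel edges [13].
- The regularity we prove is positive reach [14], which we test with lenses as in the theory of weak convexity [15]. Cuevas et al. [16] derive positive reach for planar $r$-convex sets under a local connectivity hypothesis. Our fences enforce such connectivity at a uniform scale.
- Free turning circles serve as safe states in [17], and the center of the turning circle is the controlled variable in [18].
- Linearized pure pursuit is analyzed in [19].
- Hidden plugs in parallel corridors are a standard device for path-length lower bounds [20]. That a car cannot turn around in a narrow pocket is classical; see, for example, [21].

## III. Preliminaries

### A. Problem definition

A *track* $\Omega$ is the open region between two disjoint Jordan curves, the *walls*, one inside the other. Polygonal tracks are a special case. Let $W=\mathbb R^2\setminus\Omega$, and call $d(x)=\operatorname{dist}(x,W)$ the *clearance* of $x$. We write $B(x,r)$ for the open disc.

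The *width* of the track is the distance between its two walls. Openings bounded on both sides by the same wall may be arbitrarily narrow. The *maximum width* $M$ is the diameter of the largest disc in $\Omega$.

A *$\lambda$-route* is a closed curve of clearance at least $\lambda$ that is not contractible in $\Omega$. It need not be simple. Every track of width greater than $2\lambda$ has one: cover the $\lambda$-neighborhood of the infield by squares of a fine grid and take the outer boundary.

The *pose* of the car is $(p,\theta)$, where $p$ is the center of the rear axle and $\theta$ is the heading. The body is the closed disc of radius $b\ge0$ about $p$.

The *scan* gives, for each direction relative to the heading, the exact distance from $p$ to $W$, capped at the range $R$. It determines the visible wall points and the visible region
$$S=\{x:\ |x-p|<R,\ [p,x]\subset\Omega\}.$$
As in [1], we assume $R>M$. A controller is *reactive* if its command is a function of the current scan.

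An execution is *safe* if $d(p(t))>b$ at all times. It completes a *lap* during $[t_1,t_2]$ if $p(t_1)$ and $p(t_2)$ lie in a common disc in $\Omega$, and the path closed by the chord between them is not contractible in $\Omega$.

### B. Bicycle model

Let $e(\theta)=(\cos\theta,\sin\theta)$, and let $J$ be the counterclockwise quarter turn. The input $u$ is the curvature, that is, the tangent of the steering angle divided by the wheelbase. We choose units in which the speed and the minimum turning radius $\rho$ are both $1$. Then
$$\dot p=e(\theta)+\delta_1,\qquad \dot\theta=u+\delta_2,\qquad |u|\le1,$$
where $\delta_1,\delta_2$ are arbitrary measurable disturbances of size at most $\eta$. The command is updated every $T$ time units and held in between.

The *turning center* $c=p+Je(\theta)$ is the center of the circle driven at full left lock. It satisfies
$$|\dot c-(1-u)e(\theta)|\le2\eta. \tag{1}$$

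## IV. Planning and Control

### A. The Planner

The planner is designed for tracks that have a $\lambda$-route. It has positive parameters $r$ and $\varepsilon$ with
$$\varepsilon\le r/1000,\qquad r+\varepsilon\le\lambda,$$
and we put $s=\varepsilon/8$.

A *fence* is a segment of length less than $2r$ that joins two distinct points of $W$ and is a diameter of an open disc in $\Omega$. Its midpoint is a bottleneck of the Voronoi diagram. Define the compact set
$$U=\{x:\ d(x)\ge r,\ \text{and } x \text{ is at distance at least }\varepsilon\text{ from every fence}\}.$$
Points of a fence have clearance less than $r$. Hence $U$ contains every point of clearance at least $r+\varepsilon$, and in particular every $\lambda$-route.

Let $\varphi=\operatorname{dist}(\cdot,U)$, $\nu=\nabla\varphi$ and $\tau=J\nu$. The *plan* is the level curve $\varphi=s$, oriented by $\tau$.

The car computes a local version $U^{\rm loc}$ of $U$. It replaces the condition $d(x)\ge r$ by $B(x,r)\subset S$. It uses only those fences whose ends are visible and whose discs lie in $S$. These constructions commute with rotations and translations, so they can be carried out in the car's frame.

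### B. The Controllers

**The circling controller** has a step size $h\le T$ and two commands: *circle*, $u=1$, and *push*, $u=1-h/T$. By (1), circling leaves $c$ almost fixed, and one push moves it by about $h\,e(\theta)$. Put
$$\Phi=d-3\max\{\varphi-s/4,\,0\},\qquad V=\tau\cos\beta+\nu\sin\beta,$$
where $\beta$ is $2\pi(s-\varphi)/s$ clipped to $[-\pi/2,\pi/2]$. At each sampling instant, with $e=e(\theta)$, the controller applies one of two rules.

- **Rule A**, if $\varphi(c)<s/2$: push if $\Phi(c+he)\le\Phi(c)-h/2$, and otherwise circle.
- **Rule B**, if $\varphi(c)\ge s/2$: push if the angle between $e$ and $V(c)$ is at most $\pi/8$, and otherwise circle.

Rule A brings the turning center toward the plan, and Rule B carries it along the plan. Where these quantities are undefined the controller circles. We show that this case does not arise.

**The pure-pursuit controller** follows the curve $P$ obtained by shifting the plan by $(r/2-s)\nu$. The planner finds the point of the plan nearest to $p+(r/2-s)Je(\theta)$. It takes the arc of the plan of length $s/2$ on each side of that point, and shifts this arc. The waypoint is the point ahead of the car where the shifted arc meets the lookahead circle of radius $\ell$ about $p$. If $g_y$ is the leftward coordinate of the waypoint in the car's frame, the command is the usual one,
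$$u=2g_y/\ell^2. \tag{2}$$

## V. Rigorous Analysis of Safety and Progress

We first show that the local plan equals the global plan, and that the global plan is uniformly regular. We then analyze the two closed loops.

### A. Consistency of local plans

**Theorem 1.** *For every $p\in\Omega$, the sets $U^{\rm loc}$ and $U$ coincide in $B(p,r-3\varepsilon)$.*

The proof uses the following observation.

**Lemma 2.** *Let $d(x)\ge r$. If a fence with midpoint $z$ and half-length $t$ is at distance less than $\delta$ from $x$, then $t>r-\delta$ and $|x-z|<2\delta$.*

*Proof.* Take $f$ on the fence with $|f-x|<\delta$. Then $r-\delta<d(f)\le t-|f-z|$. Since $t<r$, both claims follow. ∎

*Proof of Theorem 1.* An open disc in $\Omega$ that contains $p$ is convex and has diameter less than $R$. It therefore lies in $S$, and the wall points on its boundary are visible.

Let $|x-p|<r-3\varepsilon$. It follows that $d(x)\ge r$ if and only if $B(x,r)\subset S$. Suppose this holds, and consider a fence at distance less than $\varepsilon$ from $x$. By Lemma 2, $|z-p|<r-\varepsilon<t$. The disc of the fence thus contains $p$, so the car finds this fence. Conversely, every fence found by the car is a true fence. ∎

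The same argument shows that the scan determines $d(x)$ whenever $|x-p|<d(x)$.

### B. Uniform regularity of the plan

Fix a $\lambda$-route, and let $U_0$ be the connected component of $U$ that contains it. Let $\mathcal N$ be the set of points within distance $2s$ of $U_0$, and let $\Gamma=\{c\in\mathcal N:\varphi(c)=s\}$.

**Theorem 3.** *On every track the following hold.*

*(a) Every point of $U\setminus U_0$ is farther than $\varepsilon$ from $U_0$. Hence $\varphi=\operatorname{dist}(\cdot,U_0)$ on $\mathcal N$.*

*(b) Each $c\in\mathcal N$ has a unique nearest point $\Pi c\in U_0$, and $\Pi$ is 2-Lipschitz. On the band $\{c\in\mathcal N:0<\varphi(c)<2s\}$ we have $\nu(c)=(c-\Pi c)/\varphi(c)$ and*
$$|\nu(c)-\nu(c')|\le6|c-c'|/\varphi(c).$$

*(c) $\Gamma$ is a finite union of $C^{1,1}$ Jordan curves, and the band is the disjoint union of their open normal segments of half-length $s$. Their signed curvature $k$ satisfies $-1/(r-s)\le k\le1/s$ almost everywhere.*

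*(d) None of these curves is contractible in $\Omega$.*

The theorem rests on a connectivity lemma. The *lens* of two nearby points is the intersection of the two closed discs of radius $r$ whose boundaries pass through both points.

**Lemma 4.** *Let $x\in U_0$, $y\in U$ and $0<|x-y|\le\varepsilon$. Let $\Lambda$ be their lens. Then $U\cap\Lambda$ is connected.*

*Proof.* Take $v=(y-x)/|y-x|$ to be horizontal. The lens lies in the closed disc with diameter $[x,y]$. At each tip it lies in a cone of half-angle $\alpha$ about this segment, where $\sin\alpha=|x-y|/(2r)$.

*Step 1: describing $\Lambda\setminus U$ by discs.* Call a fence *near* if its distance from $x$ is less than $2\varepsilon$. Only near fences can exclude points of $\Lambda$ from $U$. By Lemma 2, a near fence has $|x-z|<4\varepsilon$ and $t>998\varepsilon$. So within distance $6\varepsilon$ of $x$, the distance to the fence equals the distance to its line.

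Let $n$ be the unit normal of this line that points toward $x$. Then $\varepsilon\le\langle x-z,n\rangle<2\varepsilon$. A point of $\Lambda$ is excluded by the fence exactly when it lies in the half-plane
$$H=\{q:\langle q-z,n\rangle<\varepsilon\}.$$

Call the discs $B(a,r)$ with $a\in W$ *real*. Call the open discs of radius $r$ contained in one of the half-planes $H$ *virtual*. Keep only the discs that meet $\Lambda$. Within $\Lambda$ they cover exactly $\Lambda\setminus U$, so none contains $x$ or $y$.

*Step 2: upper and lower discs.* Let such a disc have center $o$ and contain $q\in\Lambda$. Put $m=(o-x)/|o-x|$, and note that $r\le|o-x|<r+\varepsilon$.

Since $|o-q|<|o-x|$, we have $\langle o-x,q-x\rangle>0$. Hence $\langle o-x,v\rangle>-(r+\varepsilon)\sin\alpha>-\varepsilon$. In the same way $\langle o-y,v\rangle<\varepsilon$. Therefore
$$|\langle m,v\rangle|<2\varepsilon/r\le0.002. \tag{3}$$
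So the center is almost directly above or below $x$, and we call the disc *upper* or *lower* accordingly. An upper disc meets each vertical chord of $\Lambda$ in a top segment, possibly empty. A lower disc meets it in a bottom segment.

An upper disc misses the lower arc of $\Lambda$. To see this, let $o_+$ be the center of the circle that carries this arc. An open disc of the same radius meets that circle in one open arc, symmetric about the direction of $o-o_+$. If this arc meets the lower arc and omits $x$ and $y$, it lies inside the lower arc. Then $|o-o_+|\ge2r\cos\alpha$, and $o-o_+$ is within angle $\alpha$ of straight down. The height of $o$ above the line $xy$ is then at most $r\cos\alpha-2r\cos^2\alpha<0$, so the disc is lower. Symmetrically, a lower disc misses the upper arc.

It now suffices to show that *no upper disc meets a lower disc inside $\Lambda$*. For then the discs cannot cover a vertical chord, and each chord meets $U$ in a nonempty interval. A compact set that projects onto an interval with connected fibers is connected.

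*Step 3: two real discs.* Let $W_+$ and $W_-$ be the parts of $W$ in the closed half-planes above and below the line $xy$. Put
$$F(q)=\max\{\operatorname{dist}(q,W_+),\ \operatorname{dist}(q,W_-)\}.$$
Suppose that real upper and lower discs meet in $\Lambda$. Then $\min_\Lambda F<r$, while $F\ge r$ on $\partial\Lambda$ by Step 2. So the minimum is attained at an interior point $z$.

Let $a_\pm\in W_\pm$ be nearest to $z$. The convex function $\max\{|q-a_+|,|q-a_-|\}$ is at least $F(q)$, with equality at $z$. It therefore has a local minimum at $z$, so $z$ is the midpoint of $[a_+,a_-]$. Hence $d(z)=|a_+-a_-|/2$. This number is less than $r$ and at least $r-\varepsilon$, so $[a_+,a_-]$ is a fence. But $|z-x|<\varepsilon$, which contradicts $x\in U$.

*Step 4: a virtual disc.* The set $U_0$ is compact and connected. It contains a route, so it is not contained in $B(x,r)$. Hence the component of $x$ in $U_0\cap\overline{B(x,6\varepsilon)}$ contains a point $x'$ with $|x'-x|=6\varepsilon$. Put $\omega=(x'-x)/(6\varepsilon)$.

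Take any near fence, and use coordinates $(q_1,q_2)$ with origin at its midpoint $z$ and first axis $n$. Each $q\in\{x,x'\}$ is within $10\varepsilon$ of $z$, and at distance at least $r>t$ from both ends $(0,\pm t)$. Thus
$$|q_2|<|q-z|^2/(2t)<0.051\,\varepsilon .$$
A connected subset of $U$ in this neighborhood cannot cross the fence, so $x'_1>0$. Also $x_1<2\varepsilon$. Since $|x'-x|=6\varepsilon$, it follows that $|\omega-n|<0.02$.

A virtual disc of this fence has $\langle x-o,n\rangle\ge r$ and $|x-o|<r+\varepsilon$, which gives $|m+n|<0.05$. So every virtual disc satisfies
$$|m+\omega|<0.07. \tag{4}$$

Suppose that a virtual disc meets a disc on the other side of the line $xy$, with center $o'$ and direction $m'$. By (3), $|m+m'|<0.01$, so $|m'-\omega|<0.08$. By (4) the second disc is not virtual, so $o'\in W$. However,
$$|x'-o'|\le|x+6\varepsilon m'-o'|+0.48\,\varepsilon<(r+\varepsilon)-6\varepsilon+0.48\,\varepsilon<r.$$
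This contradicts $x'\in U$. ∎

*Proof of Theorem 3.* Part (a) is immediate from Lemma 4.

Call a unit vector $\nu$ a *normal* at $x\in U_0$ if $x$ is a nearest point of $U_0$ to $x+t\nu$ for some $t>0$. We claim that every normal satisfies
$$\langle\nu,y-x\rangle\le\frac{|y-x|^2}{2r}\qquad\text{for all }y\in U_0\text{ with }|y-x|\le\varepsilon. \tag{5}$$
Let $y\ne x$. By Lemma 4 there are points $q\in U_0\cap\Lambda$ with $q\ne x$ and $q\to x$. They satisfy $\langle\nu,q-x\rangle\le|q-x|^2/(2t)$. Any limit direction of $q-x$ therefore makes an angle of at least $\pi/2$ with $\nu$, and an angle of at most $\alpha$ with $y-x$. Hence $\langle\nu,y-x\rangle\le|y-x|\sin\alpha$, which is (5).

(b) Let $c,c'\in\mathcal N$ have nearest points $x,x'$. If $|x-x'|\le\varepsilon$, then adding (5) at $x$ and at $x'$ gives
$$|x-x'|^2-\langle c-c',x-x'\rangle\le(2s/r)\,|x-x'|^2 .$$
If $|x-x'|>\varepsilon=8s$, then $|c-c'|\ge|x-x'|-4s$. In both cases $|x-x'|\le2|c-c'|$, which gives uniqueness and the Lipschitz bound. A distance function is $C^1$, with the stated gradient, wherever it is positive and nearest points are locally unique [14, Theorem 4.8]. The bound on $\nu$ holds because $c\mapsto c-\Pi c$ is 3-Lipschitz.

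(c) By (b), $\Gamma$ is a compact regular level set of a $C^{1,1}$ function. By (5), $\Pi(x+t\nu)=x$ for every normal $\nu$ at $x$ and every $t\in[0,2s]$. This gives the description of the band.

Parametrize a curve of $\Gamma$ by arclength, so that $\nu'=k\tau$. Its foot $x=\Gamma-s\nu$ has derivative $(1-sk)\tau$. Adding (5) at two nearby feet gives $\langle\nu_1-\nu_2,x_1-x_2\rangle\ge-|x_1-x_2|^2/r$. In the limit this becomes
$$(1-sk)\bigl(1+(r-s)k\bigr)\ge0,$$
which is the stated range for $k$.

(d) Suppose a curve $\Gamma_0$ of $\Gamma$ is contractible, so that its interior $D$ lies in $\Omega$. The set $U_0$ is connected, misses $\Gamma_0$ and contains a route. It therefore lies outside $D$, and $\nu$ points into $D$.

Let $G$ be the union of $D$ and the open normal segments through $\Gamma_0$. Then $G$ is an open subset of $\Omega$, and $\partial G\subset U_0$. A point of $\Gamma_0$ is not in $U$. So it lies in a disc $B(a,r)$ with $a\in W$, or in the open $\varepsilon$-neighborhood of a fence. That set is connected, meets both $G$ and $W$, and misses $\partial G$. This is impossible. ∎

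By (c), the band has area $2s|\Gamma|$, where $|\Gamma|$ is the length of $\Gamma$. Hence $|\Gamma|\le\operatorname{area}(\Omega)/(2s)$.

### C. Safety and progress above the turning diameter

Given $\lambda>1+b$ and $T\le1/100$, put $\mu=\lambda-1-b$ and choose
$$r=\lambda-\mu/2,\qquad\varepsilon=\min\{r/1000,\ \mu/10\},\qquad h=\min\{T,\ s/10^4\}.$$
We have not tried to optimize these constants.

**Theorem 5.** *Let $\eta\le h/10^4$. Take any track with $M<R$, and any initial pose whose turning center lies on a $\lambda$-route. Then every execution of the circling controller is safe, and each command is determined by the current scan. After a time $O(M/h)$, the car completes a lap within every time interval of length $30|\Gamma|/h$.*

*Proof.* We will show that $c$ stays within $3s/2$ of $U_0$. Since $r\ge1+b+5\varepsilon$, this gives
$$d(p)\ge r-3s/2-1>b,$$
which is safety. It also shows that the rules can be evaluated from the scan. They use $U$ only inside $B(c,\varepsilon)\subset B(p,r-3\varepsilon)$, where Theorem 1 applies. They use $d$ only at points $x$ with $|x-p|\le1+h<d(x)$.

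*Rounds.* A *round* consists of at most 7 time units of circling followed by one push. Let $c_0$ be the turning center at its start, and let $e$ be the heading when the push begins. By (1), the circling moves $c$ by at most $14\eta\le0.002h$. The push moves it by $he$, up to an error of $h(1+\eta)T/2+2\eta T\le0.01h$. The net displacement $\Delta$ therefore satisfies
$$|\Delta-he|\le0.012h, \tag{6}$$
and $c$ stays in $B(c_0,2h)$. If $s/4\le\varphi(c_0)\le3s/2$, then by Theorem 3(b) the directions $\nu,\tau,V$ stay within $0.01$ radians of their values at $c_0$ throughout this disc. The function $\Phi$ is 4-Lipschitz.

*A push always comes.* Suppose the car circles for 7 time units from a center $c_0$ with $\varphi(c_0)\le3s/2$. Its sampled headings then come within $0.01$ of every direction.

If $\varphi(c_0)<s/4$, then Rule A is in force. Let $m$ be the unit vector from $c_0$ toward a nearest wall point. Then $\Phi(c_0+hm)\le d(c_0)-h=\Phi(c_0)-h$. When $e$ is within $0.01$ of $m$, the Lipschitz bound gives $\Phi(c+he)\le\Phi(c)-0.9h$, so Rule A pushes.

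If $\varphi(c_0)\ge s/4$, consider an instant at which $e$ is within $0.01$ of $V(c_0)$. Rule B would push. If Rule A is in force instead, then $\varphi(c_0)<3s/4$, so $V(c_0)=\nu(c_0)$. Since $\Phi(c_0+h\nu(c_0))\le\Phi(c_0)+h-3h$, Rule A pushes as well.

So the execution splits into rounds for as long as $\varphi\le3s/2$.

*Effect of Rule B.* If Rule B orders the push, then $e=\tau(c_0)\cos\beta'+\nu(c_0)\sin\beta'$ with $|\beta'-\beta(c_0)|\le\pi/8+0.01$. By (6), at every point of the segment from $c_0$ to $c_0+\Delta$,
$$|\langle\Delta,\nu\rangle-h\sin\beta'|\le0.03h,\qquad|\langle\Delta,\tau\rangle-h\cos\beta'|\le0.03h. \tag{7}$$

*Reaching the band.* Initially $\varphi=0$. Consider a round with $\varphi(c_0)<5s/8$. If Rule A orders the push, then $\Phi$ falls by at least $h/2-4(0.012h)\ge0.45h$. If Rule B orders it, then $\beta(c_0)=\pi/2$. By (7), $\varphi$ rises by at least $0.88h$, while $d$ rises by at most $1.02h$. So $\Phi$ falls by more than $h$.

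In this region $0\le\Phi\le M/2$. Hence, after $O(M/h)$ rounds, a round starts with $5s/8\le\varphi\le5s/8+2h$.

*Staying near the plan.* Put $E=|\varphi-s|$. In a round with $E(c_0)\le3s/8$, Rule B is in force. If also $E(c_0)\ge s/8$, then $|\beta(c_0)|\ge\pi/4$. In that case $\sin\beta'$ has the sign of $s-\varphi$ and size at least $0.37$, so by (7) $E$ falls by at least $0.34h$. If $E(c_0)<s/8$, then $E$ rises by less than $2h$.

Therefore, after $O(s/h)$ more rounds, every round starts with $E\le s/8+2h$. In all phases $c$ stays within $3s/2$ of $U_0$, as claimed.

*Progress.* From then on $c$ stays in the band around one curve $\Gamma_0$ of $\Gamma$. Write $c=\Gamma_0(\sigma)+(\varphi-s)\nu$, where $\sigma$ is arclength. Then
$$\langle dc,\tau\rangle=\bigl(1+(\varphi-s)k\bigr)\,d\sigma,$$
and the factor lies in $[3/4,5/4]$ by Theorem 3(c).

Now $|\beta(c_0)|\le\pi/4+0.002$, so $\cos\beta'\ge0.37$. By (7), each round increases $\sigma$ by at least $h/4$, and it lasts at most $7.01$. Since $|\Gamma_0|\ge r\ge10^4h$, the coordinate $\sigma$ gains $|\Gamma_0|$ within any time interval of length $30|\Gamma_0|/h$.

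At all times $p$ and $\Gamma_0(\sigma)$ lie in the disc $B(\Pi c,r)\subset\Omega$. So the corresponding path of $p$, closed by a chord, is homotopic to $\Gamma_0$. By Theorem 3(d) it is a lap. ∎

The proof has two immediate extensions.

- **Other bodies.** Suppose the body and the lidar lie within distance $\rho^*\ge1$ of the turning center. Then Theorem 5 holds with $\rho^*$ in place of $1+b$. This covers a rectangular car with its lidar on the front axle.
- **Obstacles.** Only Theorem 3(d) used the absence of obstacles inside the track. With static obstacles that leave a $\lambda$-route, the outermost curve of $\Gamma$ still encloses that route. The theorem then holds for turning centers that start within $s/4$ of this curve.

### D. Coupled model of the plan and pure pursuit

Let $\chi=\coth(\pi/2)\approx1.0903$, and suppose $\lambda>2\max\{\chi,b\}$. Choose $r$ strictly between these two numbers, and put $\varepsilon=\min\{r/1000,\lambda-r\}$.

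Let $P$ be the shift of any curve $\Gamma_0$ of $\Gamma$. Call a pose *aligned* if the car is on a tangent line of $P$, at distance $\ell$ behind the point of tangency, and faces that point.

**Theorem 6.** *There is $\ell_0>0$, independent of the track, with the following property. Let $\ell\le\ell_0$ and $T,\eta\le\ell^2$. Take any track with a $\lambda$-route and $M<R$, and start within $\ell^3$ of an aligned pose. Then pure pursuit respects the steering limit, keeps the car within $O(\ell^2)$ of $P$, and is safe. It completes laps forever, each in time $(1+O(\ell^2))|P|$. Over each such lap the net change of heading is $\pm2\pi+O(\ell)$.*

*Proof.* All implied constants depend only on $r$, $\varepsilon$ and $b$.

*The shifted curve.* The derivative of $P$ with respect to the arclength of $\Gamma_0$ is $(1+(r/2-s)k)\tau$. By Theorem 3(c) the factor is at least $1/2$. So $P$ is a closed $C^{1,1}$ curve with the same tangent as $\Gamma_0$. Its curvature satisfies
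$$\kappa=\frac{k}{1+(r/2-s)k}\in[-2/r,\ 2/r].$$
Each point of $P$ is at distance $r/2$ from a point of $U_0$, so it has clearance at least $r/2$.

Parametrize $P$ by arclength $\xi$, and let $\vartheta(\xi)$ be its tangent angle. Describe the pose by $p=P(\xi)+y\,JP'(\xi)$ and $\theta=\vartheta(\xi)+\psi$. Put
$$A(\xi)=\int_0^\ell\bigl(\vartheta(\xi+t)-\vartheta(\xi)\bigr)\,dt,\qquad C(\xi)=\vartheta(\xi+\ell)-\vartheta(\xi),$$
$$X=\frac{2(A-y-\ell\psi)}{\ell^2},\qquad Y=\frac{2(C-\psi)}{\ell}.$$
We study the unsaturated loop for as long as $|X|,|Y|\le4$. In that range $\psi=O(\ell)$ and $y=O(\ell^2)$.

*The waypoint.* The point $p+(r/2-s)Je(\theta)$ is within $O(\ell)$ of the point of $\Gamma_0$ that shifts to $P(\xi)$. For small $\ell$, Theorem 3 shows that the planner selects an arc of $\Gamma_0$ around that point. This arc depends only on $U\cap B(p,r/2+\varepsilon)$, so by Theorem 1 it is determined by the scan.

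The shifted arc extends at least $s/4-O(\ell)$ on each side of $P(\xi)$. Its tangent varies by at most one radian in total. Hence it crosses the lookahead circle exactly once ahead of the car, at parameter $\xi+\ell+O(\ell^3)$. Expanding in $\ell$ gives
$$g_y=A-y-\ell\psi+O(\ell^3).$$
So (2) gives $u=X+O(\ell)$ at sampling instants. At the start $g_y=O(\ell^3)$ and $\psi=C+O(\ell^3)$, so $X$ and $Y$ are initially $O(\ell)$.

*The closed loop.* The bicycle model gives $\dot\xi=1+O(\ell^2)$. With primes denoting $d/d\xi$,
$$y'=\psi+O(\ell^2),\qquad\psi'=u-\kappa(\xi)+O(\ell^2),$$
$$A'=C-\ell\kappa(\xi),\qquad C'=\kappa(\xi+\ell)-\kappa(\xi).$$
In particular $X'=O(1/\ell)$. Since $T\le\ell^2$, the relation $u=X+O(\ell)$ also holds between samples. Therefore
$$\ell X'=Y-2X+O(\ell),\qquad\ell Y'=2\kappa(\xi+\ell)-2X+O(\ell).$$

In the variable $t=\xi/\ell$, this is a linear system with eigenvalues $-1\pm i$, driven by $\kappa(\xi+\ell)$ and by errors of size $O(\ell)$. The impulse responses from the curvature to $X$ and to $Y$ are $2e^{-t}\sin t$ and $2e^{-t}(\sin t+\cos t)$. The first has $L^1$ norm $\chi$, and the second has $L^1$ norm less than $3$. Hence
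$$|X|\le2\chi/r+O(\ell),\qquad|Y|\le6/r+O(\ell).$$

Since $r>2\chi$, for small $\ell$ the bounds $|X|,|Y|\le4$ are never reached, and $|u|<1$ throughout. The clearance of the car is at least $r/2-O(\ell^2)>b$. Finally, $\dot\xi=1+O(\ell^2)$, and $P$ is homotopic to the non-contractible Jordan curve $\Gamma_0$ and has the same tangent. This gives the statements about laps and heading. ∎

## VI. Tightness of the Width Condition

In this section the controller may have unlimited memory and may know its exact pose. There is no disturbance, and the lidar has any finite range $R$.

**Theorem 7.** *For every $N\ge2$ there are $2^N$ polygonal tracks of width $2(1+b)$, with $M<4(1+b)$ and wall length $O(N)$, that have the following properties.*

1. *Each of them can be lapped safely by a car that has its map.*
2. *From any fixed initial pose, any deterministic controller completes a lap without a prior collision on at most a fraction $2^{2-N}$ of them.*

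We first record why a narrow dead end cannot be left.

**Lemma 8.** *Suppose the car enters a straight dead-end corridor of width $2(1+b)$ and reaches depth $2$. Then it cannot return to the entrance without a collision.*

*Proof.* Suppose it returns, and let $t_*$ be a time of greatest depth in between. At $t_*$ the heading is perpendicular to the corridor. For $|t-t_*|\le\pi/2$ the car is inside the corridor, and its heading differs from that at $t_*$ by at most $|t-t_*|$. It therefore moves sideways by at least $\int_{-\pi/2}^{\pi/2}\cos t\,dt=2$. But safety confines $p$ to an open strip of width $2$. ∎

*Proof of Theorem 7.* Put $g=2(1+b)$ and $D=10(R+g+1)$. Draw the boundaries of the rectangles
$$[3iD,\,3iD+2D]\times[0,D],\qquad i=0,\dots,N-1,$$
and of the rectangle $[-D,3ND]\times[-D,0]$. Thicken these lines into corridors by taking all open axis-parallel squares of side $g$ centered on them.

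Call the top and bottom sides of each of the $N$ small rectangles its *lanes*. In each small rectangle, choose one lane and *plug* it by removing the closed square of side $g$ at its midpoint. This gives $2^N$ regions.

Each region is a thickened graph with exactly one cycle, so it is a track. The cycle has clearance $g/2$, and the width is $g$. No axis-parallel square of side greater than $g$ fits inside, so $M<2g$. Rounding the corners of the cycle by unit arcs moves it by less than $1$, and so gives a safe lap. This proves the first property.

For the second, choose the plugs independently and uniformly at random. The *zone* of a lane is the part within horizontal distance $D/2$ of its midpoint. Outside the two zones of a rectangle, neither the scan nor a collision depends on where its plug is.

Discard the rectangle in whose lanes the car starts, if there is one. When the car first enters a zone of any other rectangle, its history is independent of that rectangle's plug. With conditional probability $1/2$ it is in the plugged lane. It has then passed depth $2$, and by Lemma 8 it never leaves that lane safely.

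A non-contractible loop crosses the middle of the open lane of every rectangle. The closing chord of a lap is shorter than $2g<D/2$, so the car itself must visit a zone of every rectangle. It must therefore have chosen the open lane in the first $N-2$ undiscarded rectangles that it visits. This has probability at most $2^{2-N}$. ∎

A controller that receives $j$ bits of advance information about the track is one of $2^j$ fixed controllers. To succeed on the whole family it needs $j\ge N-2$. Random choices do not replace this information, since the bound holds for each value of the random seed.

**Corollary 9.** *Let $R\ge4(\rho+b)$, and consider the tracks of width at least $w$ with $M<R$. We ask for one controller that laps each of them safely from all poses in some ball. The center of the ball may depend on the track, but its radius may not. Such a controller exists if and only if*
$$w>2(\rho+b),$$
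*and in that case it can be taken to be reactive.*

*Proof.* Take $\rho=1$. If $w>2(1+b)$, choose $1+b<\lambda<\lambda'<w/2$. Each track has a $\lambda'$-route, and every point within $\lambda'-\lambda$ of that route lies on a $\lambda$-route. Theorem 5 applies.

If $w\le2(1+b)$, the class contains the tracks of Theorem 7. Fix a radius, and choose $O(N)$ poses so that every ball of that radius centered in these corridors contains one of them. By Theorem 7, the fraction of tracks that are lapped from at least one of these poses is $O(N2^{-N})$. This is less than $1$ for large $N$. ∎

## VII. Conclusion and Future Work

For a disc-shaped car with an exact lidar, driving without a map is possible on all tracks of width at least $w$ exactly when $w$ exceeds the turning diameter. Memory and localization do not lower this threshold. The proof replaces a reachable-set computation for each track by one invariant tube around a plan that the car recomputes from every scan.

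Two limitations remain. First, the planner compares measured gaps with the sharp threshold $2r$, and the proofs need this comparison to give the same answer at every scan. We make no claim for noisy or finitely sampled scans, and we report no experiments. Second, the guaranteed speed of the circling controller is low. For a point car we obtain ordinary pure-pursuit driving only above $4\coth(\pi/2)\rho\approx4.36\rho$. We do not know whether a reactive car can avoid circling at all widths above $2\rho$.
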